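# Synchronization of Undirected Networks via Pinning: The Worst-Case Number of Pinning Nodes at Minimum Degree $d$, up to $O(N/d)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast synchronization of a network pinned with gain $g$ requires the smallest eigenvalue of its pinned Laplacian to reach a target $\mu\le g$. We prove that every connected undirected network with $N$ nodes, link weights at most one and degrees $d_i$ reaches the target with at most
$$\sum_i\Big[1-\Big(1-\frac{\mu}{g}\Big)\Big(1-\frac{\mu}{d_i}\Big)_+\Big]+C\sum_i\frac1{d_i}$$
pinning nodes. One can always take $C=160$, and $C\to1$ as $\mu/d_{\min}\to0$. Connected $d$-regular examples show that, for $1\le\mu\le d$, this is the worst case up to $O(N/d)$, and that the limiting constant $1$ cannot be lowered. On dense random networks with large gain, the distance-layer bound of Manaffam, Talebi, Jain and Behal cannot certify any pinning set this small.

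## I. Introduction

When a microgrid is islanded, its generators must return to the reference voltage before the protective relays act. In pinning control, only some generators receive the reference, and the others follow through the communication network. The rate of convergence is the smallest eigenvalue of the pinned Laplacian, which we call the pinning connectivity. A deadline therefore sets a target $\mu$ for this eigenvalue, and the designer needs to know how many nodes to pin.

In [1], Manaffam, Talebi, Jain and Behal bound the pinning connectivity from above using the links that leave the pinning set, and from below using a recursion over distance layers. They deduce that at least $\lfloor\mu\rfloor+1$ pins are necessary. Their design procedure increases the number of pins from this value until the target is met, with no estimate of where it stops. In [2], the upper bound from outgoing links is shown to be nearly attained in sufficiently well-connected networks. In [3], the eigenvalue at infinite gain is bounded below by the least number of pinned neighbors of an unpinned node. This bound is positive only for dominating sets, which may need on the order of $N\ln d/d$ nodes at minimum degree $d$ [5]. Choosing the best set of a given size at infinite gain is NP-hard [4].

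Two other lines of work apply to $d$-regular networks at infinite gain. The partition theorems of [6] and [7] give connectivity $\pi d$ by pinning a fraction $\pi$ of the nodes, but only for $\pi=1/2,2/3,3/4,\dots$. Related bounds of Caro–Wei type, which control the degrees among the unpinned nodes, are given in [8]. Restricted invertibility [9], [10] allows other fractions, at the price of a square-root error. For example, on a union of $(d+1)$-cliques, the estimate of [10, Theorem 1.7] falls short of $\pi d$ by about $2\sqrt{\pi(1-\pi)d}$.

In this paper, we reduce the error to an absolute constant, and we allow unequal degrees and finite gain. For connected undirected networks with weights at most one, the contributions are:

*(a)* the bound stated in the abstract, which at large gain gives $m$ pins with connectivity at least $\bar dm/N-160$, where $\bar d$ is the harmonic mean degree;

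*(b)* matching examples, which show in particular that for integer $1\le\mu=o(d)$ and $g\ge d^2$, the worst-case number of pins at minimum degree $d$ is $(\mu+1+o(1))N/d$;

*(c)* for $1<\mu\le N/100$ and large $N$ and $g$, networks where $2\mu+O(1)$ pins suffice, but the lower bounds of [1] and [3] require more than $\max\{\frac12\log_2N,\ 2\mu+\sqrt\mu\}$.

In the regime of *(b)*, the $\mu+1$ pins that [1] shows to be necessary once per network are thus asymptotically sufficient once per $d$ nodes. These are existence results, informative when the degrees are large. We do not claim a polynomial-time algorithm.

Section II gives the model and two lemmas. Section III proves *(a)* and *(b)*, Section IV proves *(c)*, and Section V concludes.

## II. Preliminaries, Network Model, and Problem Formulation

### A. Preliminaries

We write $y_+=\max\{y,0\}$. The $i$th coordinate vector is $\mathbf e_i$, the pseudoinverse of $\mathbf X$ is $\mathbf X^\dagger$, and inequalities between vectors are entrywise. The first lemma is an inertia version of the rank bound of Fan and Hoffman [13].

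**Lemma 1.** *If a real symmetric matrix $\mathbf X$ has $n_+$ positive eigenvalues, then*
$$\sum_{i:\,X_{ii}>0}\frac{X_{ii}^2}{\sum_jX_{ij}^2}\le n_+ .$$

*Proof.* Let $\mathbf E$ be the orthogonal projection onto the span of the eigenvectors with positive eigenvalues. Since $\mathbf X\preceq\mathbf E\mathbf X$,
$$X_{ii}\le(\mathbf E\mathbf e_i)^T\mathbf X\mathbf e_i\le\sqrt{E_{ii}}\,\|\mathbf X\mathbf e_i\|.$$
The $i$th term is therefore at most $E_{ii}$, and $\operatorname{tr}\mathbf E=n_+$. ∎

**Lemma 2.** *Let the symmetric matrix $\mathbf M$ have a simple largest eigenvalue $1$ with unit eigenvector $\boldsymbol\psi$, and let $\mathbf H=\operatorname{diag}(\mathbf h)$. Near $\mathbf h=\mathbf 0$, the largest eigenvalue of $(\mathbf I+\mathbf H)^{1/2}\mathbf M(\mathbf I+\mathbf H)^{1/2}$ is analytic and equals*
$$1+\sum_i\psi_i^2h_i+(\mathbf H\boldsymbol\psi)^T\mathbf M(\mathbf I-\mathbf M)^\dagger(\mathbf H\boldsymbol\psi)+O(\|\mathbf h\|^3).$$

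*Proof.* The matrix is similar to $\mathbf M+\mathbf E$ with $\mathbf E=\mathbf H\mathbf M$. The standard expansion of a simple eigenvalue [14, Ch. II] is
$$1+\boldsymbol\psi^T\mathbf E\boldsymbol\psi+\boldsymbol\psi^T\mathbf E(\mathbf I-\mathbf M)^\dagger\mathbf E\boldsymbol\psi+O(\|\mathbf E\|^3).$$
Substitute $\mathbf M\boldsymbol\psi=\boldsymbol\psi$. ∎

### B. Network Model

The network has $N\ge2$ nodes, adjacency matrix $\mathbf A=[a_{ij}]$, degrees $d_i=\sum_ja_{ij}$, minimum degree $d_{\min}$, and Laplacian $\mathbf L=\operatorname{diag}(d_i)-\mathbf A$. The following assumption holds throughout.

**Assumption 1.** The network is connected, $a_{ij}=a_{ji}\in[0,1]$, and $a_{ii}=0$.

For a pinning set $\mathcal P$, let $\zeta_i=1$ on $\mathcal P$ and $\zeta_i=0$ elsewhere, and put $\mathbf Z=\operatorname{diag}(\zeta_i)$. After rescaling time, the voltage errors in [1] obey $\dot{\mathbf y}=-(\mathbf L+g\mathbf Z)\mathbf y$, where $0<g<\infty$. The pinning connectivity is
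$$\lambda(\mathcal P)=\lambda_{\min}(\mathbf L+g\mathbf Z).$$

**Remark 1.** Infinite gain corresponds to the grounded Laplacian, obtained by deleting the pinned rows and columns. This is a principal submatrix of $\mathbf L+g\mathbf Z$, so our lower bounds on $\lambda(\mathcal P)$ also hold for its smallest eigenvalue.

### C. Problem Formulation

Pinning every node gives connectivity $g$, so the attainable targets are $0<\mu\le g$. We study the optimal value of the second design problem of [1],
$$m^\star=\min\{|\mathcal P|:\lambda(\mathcal P)\ge\mu\}.$$

Call a positive vector $\mathbf r$ *admissible* if $\mathbf R^{-1}-\mathbf A\succeq0$, where $\mathbf R=\operatorname{diag}(\mathbf r)$. Equivalently,
$$\rho(\mathbf r):=\lambda_{\max}(\mathbf R^{1/2}\mathbf A\mathbf R^{1/2})\le1 .$$
Decreasing coordinates preserves admissibility, and $(1/d_i)_i$ is admissible because $\mathbf L\succeq0$. For admissible $\mathbf r$, the inequality $\mathbf r^T(\mathbf R^{-1}-\mathbf A)\mathbf r\ge0$ and $a_{ij}^2\le a_{ij}$ give
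$$\sum_{i,j}a_{ij}^2r_ir_j\le\sum_ir_i. \tag{1}$$

If the vector with entries $1/(d_i-\mu+g\zeta_i)$ is admissible, then $\lambda(\mathcal P)\ge\mu$. Our task is thus to round $(1/d_i)_i$ to a vector of this form while keeping it admissible.

## III. Main Results

We first prove a rounding theorem for admissible vectors. We then apply it to pinning and construct networks on which the resulting bound is tight.

### A. Rounding an Admissible Vector

Fix a box $\mathcal B=\prod_i[l_i,u_i]$ with $0<l_i\le u_i$, and let $\mathcal J=\{i:l_i<u_i\}$. For $\mathbf r\in\mathcal B$ and $i\in\mathcal J$, define
$$x_i=\frac{r_i-l_i}{u_i-l_i},\qquad \omega_i=1-\frac{l_i}{u_i}.$$
Coordinate $i\in\mathcal J$ is *fractional* if $0<x_i<1$, and a *corner* is a point with no fractional coordinate. Fix weights $w_i\in(0,1]$ for $i\in\mathcal J$. For all nodes, put
$$s_i=\sum_ja_{ij}^2u_iu_j>0,\qquad S=\sum_{i=1}^Ns_i .$$

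As in the method of Beck and Fiala [11], we bound the number of fractional coordinates by a dimension count. Here the constraint is nonlinear, and the count comes from second-order optimality for a slightly convex objective.

**Lemma 3.** *Let $0<\theta<1$ and $\gamma=1/(1-\theta)$. For $i\in\mathcal J$, let $k_i>0$ and $\kappa_i=\gamma(s_i+k_i)$. Suppose that $\mathbf r$ maximizes*
$$\Psi(\mathbf r)=\sum_{i\in\mathcal J}w_i\,x_i^{\,1+2\omega_i\kappa_i} \tag{2}$$
*over the admissible points of $\mathcal B$. Then its set $\mathcal F$ of fractional coordinates satisfies*
$$\sum_{i\in\mathcal F}\frac{k_i^2}{k_i^2+s_i}\le\frac S{\theta^2}. \tag{3}$$

*Proof.* **Part A (optimality):** Assume $\mathcal F\ne\emptyset$. Then $\rho(\mathbf r)=1$, since otherwise a fractional coordinate could be increased. By the Perron–Frobenius theorem, $1$ is a simple eigenvalue of $\mathbf M=\mathbf R^{1/2}\mathbf A\mathbf R^{1/2}$, with a positive unit eigenvector $\boldsymbol\psi$.

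Replace $r_i$ by $r_i(1+h_i)$ for $i\in\mathcal F$. If $\varphi_i(r_i)$ denotes the $i$th term of (2), then $\Psi$ changes by
$$\sum_{i\in\mathcal F}c_i(h_i+\tilde\kappa_ih_i^2)+O(\|\mathbf h\|^3),$$
where $c_i=r_i\varphi_i'(r_i)>0$ and
$$\tilde\kappa_i=\frac{r_i\varphi_i''(r_i)}{2\varphi_i'(r_i)}=\kappa_i\,\frac{\omega_ir_i}{r_i-l_i}\ge\kappa_i .$$

The point $\mathbf h=\mathbf 0$ is a local maximum of $\Psi$ subject to $\rho=1$. By Lemma 2, the constraint has the nonzero gradient $(\psi_i^2)_{i\in\mathcal F}$. Hence $c_i=\nu\psi_i^2$ for a multiplier $\nu>0$, and the Hessian of $\Psi-\nu\rho$ is negative semidefinite on the hyperplane $\sum_i\psi_i^2h_i=0$. Writing $z_i=\psi_ih_i$ and using Lemma 2 again, we obtain
$$\sum_{i\in\mathcal F}\kappa_iz_i^2\le\mathbf z^T\mathbf M(\mathbf I-\mathbf M)^\dagger\mathbf z \tag{4}$$
for every $\mathbf z$ that is supported on $\mathcal F$ and orthogonal to $\boldsymbol\psi$.

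**Part B (dimension count):** Let $n_\theta$ be the number of eigenvalues of $\mathbf M$ above $\theta$. Since $(\mathbf M^2)_{ii}\le s_i$, we have $n_\theta\le S/\theta^2$. Put $\mathbf T=f(\mathbf M)$, where
$$f(\tau)=\begin{cases}\tau/(1-\tau),&\tau\le\theta,\\ \tau,&\tau>\theta.\end{cases}$$
If $\mathbf z$ is orthogonal to the $n_\theta$ top eigenvectors, which include $\boldsymbol\psi$, the right side of (4) equals $\mathbf z^T\mathbf T\mathbf z$. The matrix
$$\mathbf X=\operatorname{diag}(\kappa_i)_{i\in\mathcal F}-\mathbf T_{\mathcal F\mathcal F}$$
is therefore negative semidefinite on a subspace of codimension at most $n_\theta$. It has at most $n_\theta$ positive eigenvalues.

For all $\tau$, we have $f(\tau)\le\tau+\gamma\tau^2$ and $|f(\tau)|\le\gamma|\tau|$. Since $M_{ii}=0$, it follows that
$$T_{ii}\le\gamma s_i,\qquad\sum_jT_{ij}^2\le\gamma^2s_i.$$
Thus $X_{ii}\ge\gamma k_i$ and $\sum_{j\ne i}X_{ij}^2\le\gamma^2s_i$. Lemma 1 now gives (3). ∎

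**Theorem 1.** *Let $\mathbf r^0\in\mathcal B$ be admissible, with normalized coordinates $x_i^0$.*

*(i) Let $0<\theta<1$ and $\Lambda,K,\eta>0$. Suppose that $\omega_ix_i^0\ln(1/x_i^0)\le\eta$ for all $i\in\mathcal J$, where the left side is $0$ if $x_i^0=0$. Then some admissible corner satisfies*
$$\sum_{i\in\mathcal J}w_ix_i\ge\sum_{i\in\mathcal J}w_ix_i^0-cS,$$
*where*
$$c=\frac{1+\Lambda^{-2}}{\theta^2}+\frac{4(1+\Lambda^2)}{e(1-\theta)\theta^2K}+\frac{2(1+K)\eta}{1-\theta}. \tag{5}$$
*In particular, one can always take $c=20$.*

*(ii) Some admissible corner satisfies*
$$\sum_{i\in\mathcal J}x_i\ge\sum_{i\in\mathcal J}x_i^0-160\sum_{i=1}^Nr_i^0 .$$

*Proof.* **Part A (statement (i)):** We increase the convexity of the objective in stages. For $t=0,1,\dots$, let $\Psi_t$ be the function (2) with
$$k_i=k_i^{(t)}=\min\{2^tKs_i,\ \Lambda\sqrt{s_i}\}.$$
The admissible points of $\mathcal B$ form a nonempty compact set. Let $\mathbf r^{(t)}$ maximize $\Psi_t$ on this set, with value $V_t$ and fractional set $\mathcal F_t$. We will use
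$$x^\alpha-x^{\alpha+\beta}\le\beta x\ln(1/x)\le\beta/e\qquad(0\le x\le1,\ \alpha\ge1,\ \beta\ge0). \tag{6}$$

At $t=0$ we have $\kappa_i\le\gamma(1+K)s_i$, so (6) gives
$$V_0\ge\Psi_0(\mathbf r^0)\ge\sum_{i\in\mathcal J}w_ix_i^0-2\gamma(1+K)\eta S. \tag{7}$$

At the point $\mathbf r^{(t)}$, the functions $\Psi_t$ and $\Psi_{t+1}$ differ only in the terms indexed by
$$\mathcal G_t=\{i\in\mathcal F_t:2^tK\sqrt{s_i}<\Lambda\}.$$
For $i\in\mathcal G_t$, the summand in (3) is at least $4^tK^2s_i/(1+\Lambda^2)$, and $k_i^{(t+1)}-k_i^{(t)}\le2^tKs_i$. By (6) and then (3),
$$V_{t+1}\ge V_t-\frac{2\gamma}e\sum_{i\in\mathcal G_t}2^tKs_i\ge V_t-\frac{2\gamma(1+\Lambda^2)}{e\,\theta^2\,2^tK}\,S. \tag{8}$$

For large $t$, we have $k_i^{(t)}=\Lambda\sqrt{s_i}$ for every $i$, so (3) gives $|\mathcal F_t|\le(1+\Lambda^{-2})S/\theta^2$. Lower each fractional coordinate of $\mathbf r^{(t)}$ to $l_i$. The result is an admissible corner, at which
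$$\sum_{i\in\mathcal J}w_ix_i=\Psi_t\ge V_t-|\mathcal F_t|.$$
Combining this with (7) and the geometric sum of the losses in (8) proves (5).

The value $\eta=1/e$ is always allowed. With $\theta=2/3$, $\Lambda=1$ and $K=3$, it gives $c=9/2+42/e<20$.

**Part B (statement (ii)):** The quantity $S$ may be large when $\mathbf r^0$ is far below the top corner of $\mathcal B$. We therefore round one binary digit at a time, as in [12]. Call a point *$t$-dyadic* if every $x_i$ is a multiple of $2^{-t}$, and define
$$\Phi_t(\mathbf r)=\sum_{i\in\mathcal J}x_i-160(1-2^{-t})\sum_{i=1}^Nr_i .$$
We claim that for every admissible $(t+1)$-dyadic $\mathbf r$, there is an admissible $t$-dyadic $\mathbf r'$ with $\Phi_t(\mathbf r')\ge\Phi_{t+1}(\mathbf r)$.

The function $\Phi_t$ is affine in the $x_i$, with coefficients $\beta_i\le1$. Consider the coordinates for which $x_i$ is an odd multiple of $2^{-t-1}$. Lower those with $\beta_i\le0$ by $2^{-t-1}$. This gives an admissible $\tilde{\mathbf r}\le\mathbf r$ and does not decrease $\Phi_t$.

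Let each remaining odd coordinate range over $[x_i-2^{-t-1},\,x_i+2^{-t-1}]$, and fix all other coordinates. The corners of this smaller box are $t$-dyadic. Its top corner is at most $2\tilde{\mathbf r}$, because every varying $x_i$ is at least $2^{-t-1}$. By (1), its value of $S$ is at most $4\sum_ir_i$.

In the normalized coordinates $x_i'$ of the smaller box, $\Phi_t$ equals a constant plus $2^{-t}\sum_i\beta_ix_i'$. Statement (i), with weights $\beta_i$ and $c=20$, gives an admissible corner $\mathbf r'$ of that box with
$$\Phi_t(\mathbf r')\ge\Phi_t(\mathbf r)-80\cdot2^{-t}\sum_ir_i=\Phi_{t+1}(\mathbf r).$$
This proves the claim.

Now round each $x_i^0$ down to a multiple of $2^{-t}$, and apply the claim $t$ times. We reach an admissible corner of $\mathcal B$ with
$$\sum_{i\in\mathcal J}x_i\ge\sum_{i\in\mathcal J}x_i^0-N2^{-t}-160\sum_ir_i^0 .$$
There are finitely many corners, so letting $t\to\infty$ proves (ii). ∎

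### B. A Sufficient Number of Pinning Nodes

For the given $\mu$ and $g$, define
$$p(d)=1-\Big(1-\frac\mu g\Big)\Big(1-\frac\mu d\Big)_+ .$$
This function is nonincreasing in $d$, and $p(d)\le\mu/d+\mu/g$.

**Theorem 2.** *Under Assumption 1, for every $0<\mu\le g$,*
$$m^\star\le\sum_{i=1}^Np(d_i)+C\sum_{i=1}^N\frac1{d_i} \tag{9}$$
*with $C=160$. If $\mu\le d_{\min}/32$, then (9) holds with*
$$C=1+24\,(\mu/d_{\min})^{1/5}\le13 .$$

*Proof.* If $\mu=g$, then $p\equiv1$ and we pin every node. Assume $\mu<g$.

**Part A (all targets):** If $d_i>\mu$, set
$$l_i=\frac1{d_i-\mu+g},\qquad r_i^0=\frac1{d_i},\qquad u_i=\frac1{d_i-\mu}.$$
If $d_i\le\mu$, set $l_i=r_i^0=u_i=1/(d_i-\mu+g)$. Then $\mathbf r^0$ lies in the box, and it is admissible because $r_i^0\le1/d_i$. For $i\in\mathcal J$, direct calculation gives
$$x_i^0=\Big(1-\frac\mu g\Big)\Big(1-\frac\mu{d_i}\Big)=1-p(d_i),$$
while $p(d_i)=1$ for $i\notin\mathcal J$.

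Given an admissible corner, pin every node except those $i\in\mathcal J$ with $x_i=1$. Then
$$\mathbf L+g\mathbf Z-\mu\mathbf I=\mathbf R^{-1}-\mathbf A\succeq0,\qquad|\mathcal P|=N-\sum_{i\in\mathcal J}x_i .$$
Theorem 1(ii) gives (9) with $C=160$.

**Part B (small targets):** Write $\mu/d_{\min}=\varepsilon^5$, so that $\varepsilon\le1/2$, and use the same box. Since $x\ln(1/x)\le1-x$,
$$\omega_ix_i^0\ln(1/x_i^0)\le\omega_i(1-x_i^0)=1-\frac{r_i^0}{u_i}=\frac\mu{d_i}\le\varepsilon^5 .$$
Also $u_i\le r_i^0/(1-\varepsilon^5)$, so (1) gives $S\le(1-\varepsilon^5)^{-2}\sum_i1/d_i$.

Apply Theorem 1(i) with $w_i=1$, $\eta=\varepsilon^5$, $\theta=1-\varepsilon$, $\Lambda^2=1/\varepsilon$ and $K=\varepsilon^{-3}$. Since $4/e<3/2$, inequality (9) holds with
$$C(\varepsilon)=\frac1{(1-\varepsilon^5)^2}\left[\frac{(1+\varepsilon)(1+3\varepsilon/2)}{(1-\varepsilon)^2}+2\varepsilon+2\varepsilon^4\right].$$
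This is a power series with nonnegative coefficients, so it is convex on $[0,1/2]$. From $C(0)=1$ and $C(1/2)<13$, we get $C(\varepsilon)\le1+24\varepsilon$. ∎

The next corollary treats the first design problem of [1], where the number of pins is prescribed.

**Corollary 1.** *Let $\bar d=N/\sum_i(1/d_i)$, $1\le m<N$ and $g\ge m\bar d$. Then*
$$\max_{|\mathcal P|=m}\lambda(\mathcal P)\ge\frac{\bar dm}N-160 .$$
*If, in addition, the network is $d$-regular and $m\le N/32$, then*
$$\frac{dm}N-1-24\Big(\frac mN\Big)^{1/5}\le\max_{|\mathcal P|=m}\lambda(\mathcal P)\le\frac{dm}{N-m}. \tag{10}$$

*Proof.* Let $\mu$ be the claimed lower bound, which we may assume is positive. The corresponding case of Theorem 2 gives $m^\star\le m+N\mu/g<m+1$. Adding pins does not decrease $\lambda$, so both lower bounds follow. The upper bound is the known bound from outgoing links [2], obtained from the Rayleigh quotient of the indicator of the unpinned nodes. ∎

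If $d\ge1$ and $m/N=o(d^{-1/2})$, the two sides of (10) differ by $1+o(1)$. In this range and at large gain, the topology of a regular network changes its optimal pinning connectivity by at most $1+o(1)$.

### C. Worst-Case Networks

**Theorem 3.** *For all integers $d\ge3$ and $q\ge2$, there is a connected unweighted $d$-regular network on $N=q(d+3)$ nodes such that, whenever $1\le\mu\le\min\{d,g\}$,*
$$\frac{m^\star}N\ge\max\left\{\frac{\lfloor\mu\rfloor+1}{d+3},\ p(d+3)\right\}.$$

*Proof.* Put $n=d+3$. Take $q$ blocks, each a complete graph on $n$ nodes with a Hamilton cycle removed. A block is $d$-regular with $d\ge n/2$, so it is Hamiltonian by Dirac's theorem and stays connected when one link is deleted. Delete a link $\{v_j,v_j'\}$ from block $j$, and join $v_j'$ to $v_{j+1}$, with indices modulo $q$. The resulting network is connected and $d$-regular.

Suppose $\lambda(\mathcal P)\ge\mu$, and let block $j$ contain $m_j$ pins.

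**Part A (first bound):** If $m_j=0$, the indicator of block $j$ has Rayleigh quotient $2/n<\mu$, which is impossible.

Suppose $1\le m_j<n$. The removed cycle joins the pinned and unpinned nodes of the block at least twice, and only two links leave the block. Hence at most $m_j(n-m_j)$ links leave the set of its unpinned nodes. The indicator of this set has Rayleigh quotient at most $m_j$. It is not a minimizer, because the lowest eigenvector of $\mathbf L+g\mathbf Z$ is unique up to scale and has no zero entry. Thus $m_j>\mu$.

The last inequality also holds if $m_j=n$. Every block therefore contains at least $\lfloor\mu\rfloor+1$ pins.

**Part B (second bound):** Let $\pi=|\mathcal P|/N$, and assume $\pi<1$. Put $b=n(1-\pi)$ and $c=g-\mu$. By Part A and concavity, the number of links between pinned and unpinned nodes is at most $\sum_jm_j(n-m_j)\le N\pi b$.

In the spirit of the upper bound of [1], test $\mathbf L+g\mathbf Z-\mu\mathbf I$ on the vector equal to $\beta=b/(b+c)$ on $\mathcal P$ and to $1$ elsewhere. After division by $N$,
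$$0\le\pi b(1-\beta)^2+\pi c\beta^2-\mu(1-\pi)=\frac{\pi bc}{b+c}-\frac{\mu b}n .$$
Hence $\pi nc\ge\mu(n-\pi n+c)$. This rearranges to $\pi\ge\mu(n+g-\mu)/(ng)=p(n)$. ∎

**Corollary 2.** *Let $d\ge3$ be an integer and let $1\le\mu\le\min\{d,g\}$. Let $\pi^\star$ be the supremum of $m^\star/N$ over the networks that satisfy Assumption 1 and have $d_{\min}\ge d$. Then*
$$p(d)-\frac3d\le\pi^\star\le p(d)+\frac{160}d .$$
*If $d\to\infty$, $\mu=o(d)$ is an integer and $g\ge d^2$, then*
$$\pi^\star=\frac{\mu+1+o(1)}d .$$

*Proof.* The first statement follows from Theorems 2 and 3, because $p(d)-p(d+3)\le3/d$. For the second, the same theorems give
$$\frac{\mu+1}{d+3}\le\pi^\star\le\frac{\mu+1+24(\mu/d)^{1/5}}d+\frac\mu g ,$$
and both sides are $(\mu+1+o(1))/d$. ∎

In particular, (9) fails for every fixed $C<1$, even as $\mu/d_{\min}\to0$.

## IV. Case Study: Dense Random Networks

We now compare Theorem 2 with the lower bounds of [1] and [3]. For a nonempty proper pinning set in an unweighted network, let $w(\mathcal P)$ be the least *positive* number of pinned neighbors of an unpinned node. The lower bound of [3] is at most $w(\mathcal P)$ by definition.

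The same is true of the lower bound of [1]. Divide the nodes into layers $0,\dots,\ell$ by their distance from $\mathcal P$. Let $b_i^-$ and $b_i^+$ be the least and greatest numbers of links from a node of layer $i$ to layer $i-1$, with $b_0^-=g$. Define $f_i^-$ and $f_i^+$ likewise for links to layer $i+1$. In this indexing, the recursion of [1] is
$$\alpha_\ell=b_\ell^--\mu,\qquad\alpha_i=b_i^-+f_i^--\mu-\frac{f_i^+b_{i+1}^+}{\alpha_{i+1}},$$
and it certifies $\mu\ge0$ as long as all $\alpha_i$ are positive. If $0<\alpha_{i+1}\le b_{i+1}^-$, the fraction is at least $f_i^+$, so $\alpha_i\le b_i^--\mu$. Downward induction gives $\mu<b_1^-=w(\mathcal P)$.

Either bound can therefore reach $\mu$ only if $w(\mathcal P)\ge\mu$.

**Theorem 4.** *There is an $N_0$ with the following property. For $N\ge N_0$, $1<\mu\le N/100$ and $g\ge N^2$, some connected unweighted network on $N$ nodes has*
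$$m^\star\le2\mu+321,$$
*while every nonempty proper set with $w(\mathcal P)\ge\mu$ has*
$$|\mathcal P|>\max\{\tfrac12\log_2N,\ 2\mu+\sqrt\mu\}.$$

*Proof.* Include each link independently with probability $1/2$.

**Part A (the true number of pins):** Put $D=(N-1)/2$ and $\xi_i=d_i-D$. By Chebyshev's inequality, $|\sum_i\xi_i|\le3N$ except with probability at most $1/18$. By Markov's inequality, $\sum_i\xi_i^2\le N^2$ except with probability at most $1/4$. With probability $1-o(1)$, the network is connected and $d_{\min}\ge N/3$.

For large $N$, all these events hold with probability above $2/3$, and then
$$\sum_i\frac1{d_i}=\frac ND-\frac{\sum_i\xi_i}{D^2}+\sum_i\frac{\xi_i^2}{D^2d_i}\le2+\frac{27}N .$$
Theorem 2 gives $m^\star\le(\mu+160)(2+27/N)+N\mu/g\le2\mu+321$ for large $N$.

**Part B (certified sets):** Fix a set $\mathcal P$ of size $m$. The numbers of pinned neighbors of the other nodes are independent copies of $Y_m\sim\operatorname{Bin}(m,1/2)$. Hence $w(\mathcal P)\ge\mu$ has probability at most $(1-q_m)^{N-m}$, where $q_m=\Pr(1\le Y_m<\mu)$.

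If $1\le m\le\frac12\log_2N$, then $q_m\ge m2^{-m}\ge m/\sqrt N$. The union bound over all such sets is at most $\sum_{m\ge1}(Ne^{-\sqrt N/2})^m=o(1)$.

This suffices unless $2\mu+\sqrt\mu>\frac12\log_2N$, in which case $\mu>\frac16\log_2N$. Sets with $m<\mu$ cannot have $w(\mathcal P)\ge\mu$. For $\mu\le m\le2\mu+\sqrt\mu$,
$$q_m\ge\Pr\big(Y_{\lfloor2\mu+\sqrt\mu\rfloor}<\mu\big)-2^{-\mu}.$$
By the central limit theorem, the right side tends to the standard normal probability below $-1/\sqrt2$, which exceeds $0.23$. Thus $q_m\ge1/5$ for large $N$. These sets have size at most $0.03N$, so the union bound over them is at most
$$(e/0.03)^{0.03N}(4/5)^{0.97N}\le e^{-0.08N}.$$
The events of Parts A and B therefore hold together with positive probability. ∎

For a fixed target $\mu>1$, the number of pins that these bounds require exceeds the true number by a factor of order at least $\log N$, however the pinning set is chosen.

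## V. Conclusions

For connected undirected networks with weights at most one, we bounded the number of pinning nodes in terms of the degrees, the gain and the target alone. At minimum degree $d$ and for $1\le\mu\le\min\{d,g\}$, the worst-case unpinned fraction is $(1-\mu/g)(1-\mu/d)+O(1/d)$. For integer $\mu=o(d)$ and $g\ge d^2$, the coefficient of the $1/d$ term is determined as well. The distance-layer bound cannot reach this accuracy. We leave open the best constant in (9) when $\mu$ is comparable to the degrees, and whether such pinning sets can be found in polynomial time.
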